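# How many samples are needed so that no sample hurts: a fourth-root law for classifier design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A sequential approach to choosing the training sample size assumes that the true error of the current classifier does not rise as subjects are added. We ask whether a rule that is refitted to the accumulated data can behave in this way, and how many samples it then needs.

**Results:** For binary labels and a countable class of finite VC dimension, we construct a randomized rule that ignores the order of the data and has excess error of order $n^{-1/4}$, up to logarithms. If the best error in the class is below $1/2$ by a known margin, then with prescribed confidence the true error of the rule never increases. The exponent is optimal. Call a training subject harmful if deleting it lowers the true error. Even on a two-point feature space, no rule that keeps the expected number of harmful subjects uniformly bounded has worst-case excess error $o(n^{-1/4})$. The familiar sample size $\varepsilon^{-2}$ thus becomes $\varepsilon^{-4}$, up to logarithms. For linear classifiers and order-invariant rules with a finite expected number of increases at lags of order $n^\lambda$, $0\le\lambda<1$, the optimal exponent is $(1+\lambda)/4$.

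## 1 INTRODUCTION

An investigator who pays for one more patient expects the classifier to be no worse for it. Fu *et al.* (2005) turned this expectation into a design method. Each new subject is classified before being used for training, and the running rate of mistakes is used to bound the error of the latest classifier. They justified the bound by assuming that the conditional error almost surely does not increase once a fixed lag has passed. The assumption concerns the learning curve of the individual study. They applied it to rules such as linear discriminant analysis and nearest neighbors, which are refitted without regard to the order of recruitment.

Most later theory concerns the curve averaged over studies. Devroye *et al.* (1996) asked for a universally consistent rule with non-increasing expected error, and Pestov (2022) found one. Bousquet *et al.* (2022) showed that any rule can be made monotone in this sense, at the cost of a constant factor in sample size and an additive error $O\{(n^{-1}\log n)^{1/2}\}$.

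Individual curves were studied by Viering *et al.* (2020) and Mhammedi (2021). Their procedures keep an old classifier until a test favors a new one, and so depend on the order of the data. Mhammedi obtained monotonicity with high probability and essentially no loss of rate. Whether monotonicity must be traded against speed is discussed by Viering and Loog (2023).

We show that there is a trade-off for order-invariant rules, when increases are counted in expectation, and we find its exponent. For such a rule, the last subject is exchangeable with all the others. The question is therefore whether the training set contains subjects whose deletion would improve the classifier. These are the subjects sought by influence analysis and data valuation (Koh and Liang, 2017; Ghorbani and Zou, 2019). In this form the question applies to every rule, order-invariant or not, and so does our lower bound. To our knowledge, neither the construction nor the lower bound was previously known.

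## 2 MONOTONE ERROR AND ITS COST IN SAMPLES

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent with distribution $P$, where $Y_i\in\{-1,1\}$. A *score* is a function $f$ from the feature space to $[-1,1]$. It assigns label 1 to $x$ with probability $\{1+f(x)\}/2$. Its *edge* and its error are
$$\mu(f)=E\{Yf(X)\},\qquad R(f)=\{1-\mu(f)\}/2 .$$
Write $R^*$ for the Bayes error, and $R_H=\inf_{h\in H}R(h)$ for a class $H$ of $\pm1$-valued classifiers.

A *rule* maps $Z_1,\dots,Z_n$ measurably to a score $f_n$. Any internal randomization is averaged into the score, so that $\pi_n=R(f_n)$ is the probability of misclassifying the next subject given the data. The rule is *order-invariant* if permuting the data leaves $f_n$ unchanged. We use the following terms.

1. A *setback* is an index $n$ with $\pi_{n+1}>\pi_n$.
2. One of the first $n$ subjects is *harmful* if deleting it, and keeping the others in order, gives an error smaller than $\pi_n$. Let $K_n$ be the number of harmful subjects. For an order-invariant rule,
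$$EK_n=n\Pr(\pi_n>\pi_{n-1}).\tag{1}$$
3. For $0\le\lambda<1$, a rule is *$\lambda$-monotone under $P$* if, for some constant $C=C(P)$,
$$\sum_{n\ge1}\Pr\big(\pi_{n'}>\pi_n\text{ for some }n'\ge n+Cn^\lambda\big)<\infty .$$

The case $\lambda=0$ is the assumption of Fu *et al.* (2005), relaxed to allow a finite expected number of exceptions.

**THEOREM 1.** *Let $H$ be a countable class of VC dimension $d$, with $1\le d<\infty$.*

*(i) Given $0<\gamma\le1/2$ and $0<\alpha<1$, there is an order-invariant rule such that, for every $P$ and $n\ge1$,*
$$E\pi_n-R_H\le C\gamma^{-1}\{d\log(2n/\alpha)\}^{3/4}\,n^{-1/4},$$
*where $C$ is an absolute constant. If $R_H\le1/2-\gamma$, then $EK_n\le4\alpha/n$ and the expected total number of setbacks is at most $\alpha$. In particular, $\pi_0\ge\pi_1\ge\pi_2\ge\cdots$ then holds with probability at least $1-\alpha$.*

*(ii) Given $0\le\lambda<1$, there is an order-invariant rule that is $\lambda$-monotone under every $P$ and satisfies*
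$$\sup_P\,(E\pi_n-R_H)=O\big(n^{-(1+\lambda)/4}\log^2n\big).$$

For the converse, the *two-point model* has $X$ uniform on $\{0,1\}$, $Y=-1$ when $X=0$, and $E(Y\mid X=1)=\theta\in[-1/2,1/2]$. A *threshold problem* is a distribution with features in $[0,1]$ for which some threshold is a Bayes classifier.

**THEOREM 2.**

*(i) Take any rule, $n\ge3$ and $\varepsilon\ge(n^{-1}\log n)^{1/2}$. Suppose that $E\pi_t-R^*\le\varepsilon$ for $n\le t\le2n$ throughout the two-point model. Then for some $\theta$ and some $n<t\le2n$,*
$$1+EK_t\ \ge\ \frac{10^{-8}}{\varepsilon^2\sqrt n}.$$
*For an order-invariant rule, $EK_t$ may be replaced by the expected number of setbacks between $n$ and $2n$.*

*(ii) Take any order-invariant rule and $0\le\lambda<1$. Let $r_n>0$ be $o(n^{-1/4})$ if $\lambda=0$, and $o\{(n^{1+\lambda}\log n)^{-1/4}\}$ if $\lambda>0$. There is a single threshold problem with $R^*\le1/4$ under which either the rule is not $\lambda$-monotone or $\limsup_n(E\pi_n-R^*)/r_n=\infty$.*

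*(iii) Suppose that an order-invariant rule has $\pm1$-valued scores and that $E\pi_n\to R^*$ for every finitely supported threshold problem. Then it fails to be $0$-monotone under some threshold problem.*

Part (iii) shows that a consistent, order-invariant, $0$-monotone rule must randomize its predictions, however slowly it learns.

Every linear classifier is a pointwise limit of linear classifiers with rational coefficients, and a threshold problem can be placed on a line segment. Theorems 1(ii) and 2(ii) therefore give the following.

**COROLLARY.** *Let $H$ be the linear classifiers on $\mathbb R^s$, $s\ge1$, and let $0\le\lambda<1$. Consider order-invariant rules that are $\lambda$-monotone under every $P$. The supremum of the exponents $\beta$ for which such a rule satisfies $E\pi_n\le R_H+O(n^{-\beta})$ under every $P$ is $(1+\lambda)/4$.*

**REMARKS**

(1) Some exceptions must be allowed. Suppose that $X$ is constant and $EY=\pm1/2$. Every label sequence has positive probability under both signs, and the two signs order the scores oppositely. If $\pi_{1+p}\le\pi_1$ almost surely for all large $p$ under both, then $f_{1+p}=f_1$ at the observed point for all large $p$. The rule is then inconsistent under one of the signs.

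(2) Theorem 2(i) covers order-dependent procedures. They can avoid setbacks in the order of arrival. If they attain excess error $O\{(n^{-1}\log n)^{1/2}\}$ on the two-point model, however, the expected number of harmful subjects is at least of order $\sqrt n/\log n$ for some $\theta$ and some sample size in $(n,2n]$.

(3) The lower bounds concern expected counts, and this restriction matters. In the two-point model, majority voting has a harmful subject only when a vote is nearly tied, which is rare, but then it can have many. We prove no lower bound for rules required only to have finitely many setbacks almost surely.

## 3 THE CLASSIFICATION PROCEDURE

The procedure averages over a growing list $H_n$ of candidate scores, in which repetitions are allowed. Let $\hat\mu_n(h)=n^{-1}\sum_{i\le n}Y_ih(X_i)$. Fix $\alpha\in(0,1)$, $\lambda\in[0,1)$ and deterministic sequences $L_n$ and $\gamma_n\in(0,1]$. Put $\delta_n=(L_n/n)^{1/2}$. We require three conditions.

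1. The list $H_n$ is non-empty and is determined by $Z_1,\dots,Z_n$ regardless of their order. Also $H_n\subset H_{n+1}$ and $\log|H_n|\le L_n$.
2. For every $P$ there is an event $\mathcal D_n$, of probability at least $1-\alpha/(4n^3)$, on which $\max_{h\in H_n}|\hat\mu_n(h)-\mu(h)|\le\delta_n$.
3. We have $L_n\ge\log(24n^4/\alpha)$. Both $L_n$ and $1/\gamma_n$ extend to differentiable functions of real $n\ge1$ whose elasticities $d\log(\cdot)/d\log n$ lie in $[0,1/16]$.

For a vector $v\ne0$ and $q>1$, define
$$w_j(v,q)=\operatorname{sgn}(v_j)\,\big(|v_j|/\|v\|_q\big)^{q-1},$$
and put $w(0,q)=0$. Set $f_0=0$. At sample size $n\ge1$, proceed as follows.

**Step 1.** Compute
$$\tau_n=\frac{24}{\gamma_n}\Big[\{n(n^\lambda+L_n)\}^{-1/4}+\delta_n\Big],\qquad q_n=1/\tau_n,\qquad \eta_n=80L_n\tau_n .$$

**Step 2.** If $\eta_n\ge1$, return $f_n=0$, which is a coin toss.

**Step 3.** Otherwise form $v=(\hat\mu_n(h))_{h\in H_n}$ and return
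$$f_n=(1-\eta_n)\sum_{h\in H_n}w_h(v,q_n)\,h .$$

Hölder's inequality gives $|f_n|\le(1-\eta_n)e^{L_n\tau_n}\le1$. The procedure is therefore an order-invariant rule.

The weights are those of the $p$-norm algorithms of online learning (Grove *et al.*, 2001; Gentile, 2003). Paying for mistakes by gradually removing added noise is an idea of Bousquet *et al.* (2022). Here that device releases only about $\eta_n/n$ per subject, whereas one subject can move the weights by about $q_n/n$.

Two facts close this gap. First, the weights maximize the empirical edge over a smooth ball, so their movement affects the true edge only through the estimation error $\delta_n$. Balancing $q_n\delta_n/n$ against $\eta_n/n$ gives the fourth root. Second, new candidates raise the empirical edge by enough to cover their own estimation error.

**THEOREM 3.** *Under conditions 1–3, for every $P$ there are events $\mathcal G_n\subset\mathcal D_n$, with $\Pr(\mathcal G_n^c)\le\alpha/(2n^3)$, that have the following properties.*

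*(i) On $\mathcal G_n$, we have $\pi_n\le\min_{h\in H_n}R(h)+\eta_n-\delta_n$.*

*(ii) Suppose that for every $t\ge n$ the event $\mathcal G_t$ occurs and*
$$\eta_t\ge1\quad\text{or}\quad\max_{h\in H_t}|\mu(h)|\ge\gamma_t.\tag{2}$$
*Then $\pi_{n'}\le\pi_n$ for all $n'\ge n+n^\lambda$.*

Theorems 2 and 3 are proved in the Appendix. Theorem 1 is the first application below.

## 4 APPLICATIONS

### 4.1 Example 1: classes of finite VC dimension

Enumerate $H$. Let $H_n$ consist of the members whose predictions at $X_1,\dots,X_n$ differ from those of every earlier member. These lists are nested and contain one representative of each pattern. Sauer's lemma gives $|H_n|\le(n+1)^d$.

The Vapnik–Chervonenkis inequality (Devroye *et al.*, 1996, Theorem 12.6) states that
$$\Pr\Big\{\sup_{h\in H}|\hat\mu_n(h)-\mu(h)|>\delta\Big\}\le8(n+1)^de^{-n\delta^2/128}.$$
We may thus take $L_n=128(d+3)\log(e^{16}n/\alpha)$, and let $\mathcal D_n$ be the event that the supremum over all of $H$ is at most $\delta_n$.

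On $\mathcal D_n$, each member of $H$ has an edge within $2\delta_n$ of that of its representative. Theorem 3(i) gives $\pi_n\le R_H+\eta_n$ on $\mathcal G_n$, and hence
$$E\pi_n\le R_H+2\eta_n.\tag{3}$$
Since $\eta_t<1$ implies $\delta_t\le\gamma_t/24$, condition (2) holds on $\mathcal D_t$ whenever $\sup_H|\mu|\ge2\gamma_t$.

*Proof of Theorem 1(i).* Take $\lambda=0$ and $\gamma_n=\gamma$. With $y=L_n^{3/4}n^{-1/4}$, we have $\eta_n\le1920(y+y^2)/\gamma$. The stated rate follows from (3) when $y\le1$ and is trivial otherwise.

If $R_H\le1/2-\gamma$, then $\sup_H|\mu|\ge2\gamma$. Theorem 3(ii) yields, for $n\ge1$,
$$\Pr(\pi_{n+1}>\pi_n)\le\sum_{t\ge n}\frac{\alpha}{2t^3}\le\frac{\alpha}{n^2}.$$
Summing the middle expression over $n$ gives $(\alpha/2)\sum t^{-2}<\alpha$. Also $f_1=f_0=0$. The bound on $EK_n$ follows from (1). ∎

*Proof of Theorem 1(ii).* Take $\alpha=1/2$ and $\gamma_n=1/\log(e^{16}n)$. The rate follows from (3). If $\sup_H|\mu|=0$, then $\pi_n=1/2$ for all $n$. Otherwise $\sup_H|\mu|\ge2\gamma_t$ for all large $t$, and the same summation proves $\lambda$-monotonicity. ∎

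### 4.2 Example 2: an arbitrary classification rule

Let $A$ be any rule and let $k_n=\lfloor n^{1/32}\rfloor$. Let $H_n$ contain the output of $A$ on each ordered tuple of between 1 and $k_n$ distinct subjects. Take
$$\lambda=0,\qquad \gamma_n=1/\log(e^{16}n),\qquad L_n=32n^{1/32}\log(e^{32}n/\alpha).$$

There are at most $(n+1)^{k_n}$ candidates. The subjects inside a tuple contribute at most $2k_n/n\le\delta_n/2$ to $|\hat\mu_n-\mu|$. By Hoeffding's inequality, the other subjects contribute more than $\delta_n/2$ with probability at most $2e^{-L_n/8}$. A union bound verifies condition 2. Hence
$$E\pi_n\le ER\{A(Z_1,\dots,Z_{k_n})\}+2\eta_n,\qquad \eta_n\to0 .$$

If all outputs of $A$ have edge zero almost surely, then $\pi_n\equiv1/2$. Otherwise, for some $k$ and $c>0$, the output on $k$ subjects has absolute edge at least $c$ with probability at least $c$. Considering disjoint tuples shows that (2) fails with probability at most $(1-c)^{\lfloor t/k\rfloor}$ for large $t$. In both cases the expected number of setbacks is finite.

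Taking $A$ universally consistent, such as a suitable nearest neighbor rule, gives *an order-invariant, universally consistent rule with a finite expected number of setbacks under every distribution*.

### 4.3 Example 3: sequential stopping

Use the rule of Theorem 1(i), and suppose that $R_H\le1/2-\gamma$. Let $Q_i$ indicate that subject $i$ is misclassified by $f_{i-1}$. Its conditional mean is $\pi_{i-1}$. In the absence of setbacks, $\pi_N\le N^{-1}\sum_{i\le N}\pi_{i-1}$.

The Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-2\alpha$,
$$\pi_N\le\frac1N\sum_{i=1}^NQ_i+\left[\frac{\log\{N(N+1)/\alpha\}}{2N}\right]^{1/2}\quad\text{for all }N\ge1 .$$
One may stop as soon as the right side falls below the target error. This is a finite-sample guarantee of the kind sought by Fu *et al.* (2005).

## 5 CONCLUSION

A rule can be refitted to all the accumulated data and still have, with high confidence, a true error that never rises. It suffices that the class has finite VC dimension and contains a classifier that beats chance by a known margin. When setbacks or harmful subjects are counted in expectation, the price is a sample size of order $\varepsilon^{-4}$, up to logarithms. A fixed lag does not change the exponent, and lags of order $n^\lambda$ interpolate toward the usual rate.

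Our constants are large and the candidate lists can be long, so the construction serves to identify the attainable exponent and is not proposed for small studies. The optimal dependence on the VC dimension remains open.

## A APPENDIX

### A.1 Effect of refitting on the true edge

**LEMMA 1.** *Let $I\subset I'$ be finite sets and let $L\ge\max(1,\log|I'|)$. Let $v\in\mathbb R^I$ and $v'\in\mathbb R^{I'}$ be coordinatewise within $\delta$ of $\mu\in\mathbb R^{I'}$. Suppose that $\max_{j\in I}|\mu_j|\ge\gamma$ and*
$$3L\le q\le q'\le\gamma/(12\delta).$$
*Put $F=\sum_Iw_j(v,q)\mu_j$, $F'=\sum_{I'}w_j(v',q')\mu_j$ and $\Delta=\max_I|v'_j-v_j|$. Then $F,F'>0$ and*
$$\log\frac F{F'}\le\frac{12q\delta\Delta}{\gamma^2}+3L\Big(\frac1q-\frac1{q'}\Big)+e^{-q'/3}.$$

*Proof.* Consider any $r\in[q,q']$ and any vector $z$, indexed by $I$ or $I'$, that is coordinatewise within $\delta$ of $\mu$. Write
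$$N=\|z\|_r,\qquad x_j=|z_j|/N,\qquad w=w(z,r),\qquad \Phi=\langle w,\mu\rangle .$$
Since $\sum x_j^r=1$, Hölder's inequality gives
$$1\le\sum x_j^{r-1}\le\sum x_j^{r-2}\le e^{2L/r}<2 .$$
Moreover $\Phi=N+\langle w,\mu-z\rangle$. It follows that
$$N\ge\gamma/2\ge6r\delta,\qquad|\Phi-N|\le2\delta,\qquad\Phi\ge2N/3.\tag{A.1}$$
We pass from $F$ to $F'$ in three steps.

*Moving the old coordinates.* Keep $r=q$ and move $z$ linearly, in unit time, from $v$ to the restriction of $v'$ to $I$. The vector $w$ is the gradient of the norm, whose Hessian is
$$\mathsf H=(r-1)N^{-1}\{\operatorname{diag}(x_j^{r-2})-ww^{\mathsf T}\}.$$
This matrix is positive semidefinite, is dominated by $(r-1)N^{-1}\operatorname{diag}(x_j^{r-2})$, and satisfies $\mathsf Hz=0$. The derivative of $\Phi$ is therefore $(v'-v)^{\mathsf T}\mathsf H(\mu-z)$. By the Cauchy–Schwarz inequality, its absolute value is at most $2q\Delta\delta/N$. By (A.1), $\log\Phi$ changes by at most $12q\delta\Delta/\gamma^2$.

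*Raising the exponent.* Now fix $z$ and increase $r$ from $q$ to $q'$. Zero coordinates may be ignored. Let $\mathcal E\in[0,L]$ be the entropy of the probability vector $(x_j^r)$. Differentiation gives
$$\frac{d\log N}{dr}=-\frac{\mathcal E}{r^2},\qquad\frac{d\,x_j^{r-1}}{dr}=x_j^{r-1}\Big\{\log x_j+\frac{(r-1)\mathcal E}{r^2}\Big\}.$$
Put $a_j=x_j^{r-1}$ and $a=\sum a_j\in[1,2]$. Jensen's inequality gives $\sum a_j\log(1/a_j)\le a\log(|I|/a)\le2L$. As $r\ge3$,
$$\|dw/dr\|_1\le\frac{2L}{r-1}+\frac{2L}r\le\frac{5L}r .$$
Thus $|d\Phi/dr|\le NL/r^2+5\delta L/r\le2NL/r^2$. By (A.1), $\log\Phi$ changes by at most $3L(1/q-1/q')$.

*Adding the new coordinates.* Let $r=q'$, and let $N,\Phi$ be the values reached so far. Put $N'=\|v'\|_r$, $x_j=|v_j'|/N'$ and
$$\sigma=\sum_{I'\setminus I}x_j^r=1-(N/N')^r .$$
The old weights are multiplied by $(N/N')^{r-1}=(1-\sigma)N'/N$. The new coordinates contribute at least $N'\sigma-\delta\sum_{I'\setminus I}x_j^{r-1}$ to $F'$. Separating the terms with $x_j\ge1/2$ from the others gives
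$$\sum_{I'\setminus I}x_j^{r-1}\le2\sigma+e^L2^{1-r}\le2\sigma+2e^{-r/3}.$$
By (A.1), $N\ge\Phi-2\delta$ and $4\delta\le\Phi/r$. Consequently
$$F'+2\delta e^{-r/3}\ge\frac{N'}N\{(1-\sigma)\Phi+\sigma N-2\sigma\delta\}\ge\frac{N'}N\,\Phi\,(1-\sigma/r)\ge\Phi .$$
The last inequality uses $N/N'=(1-\sigma)^{1/r}\le1-\sigma/r$. Hence
$$F'\ge\Phi\{1-e^{-r/3}/(2r)\}\ge\Phi\exp(-e^{-r/3}).$$
Combining the three steps proves the lemma. ∎

### A.2 Proof of Theorem 3

Let $\mathcal G_n$ be the event that $\mathcal D_n$ occurs and
$$\Big|\sum_{i=n+1}^{n+k}\{Y_ih(X_i)-\mu(h)\}\Big|\le2(kL_n)^{1/2}\quad\text{for all }h\in H_n,\ 1\le k\le3n.\tag{A.2}$$
Conditionally on the first $n$ subjects, Hoeffding's inequality bounds the probability that (A.2) fails by $6ne^{L_n}e^{-2L_n}\le\alpha/(4n^3)$. Thus $\Pr(\mathcal G_n^c)\le\alpha/(2n^3)$.

*Part (i).* Note that $\delta_n\le\eta_n/1920$, so the claim is immediate when $\eta_n\ge1$. Otherwise let $\bar\mu=\max_{H_n}|\mu|$. We have $\|w\|_1\le2$ and $\langle w,v\rangle=\|v\|_{q_n}\ge\bar\mu-\delta_n$. Therefore
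$$\mu(f_n)\ge(1-\eta_n)(\bar\mu-3\delta_n)\ge\bar\mu-\eta_n-3\delta_n,\tag{A.3}$$
which implies (i).

*Part (ii).* It suffices to treat $n'=n+k$ with $n^\lambda\le k\le3n$. A larger index can be reached by repeated doubling, followed by one step with ratio between 2 and 4.

By condition 3, the elasticity of $\tau_n$ lies in $[-1/2,-3/16]$, and that of $\eta_n$ is at most $-1/8$. Hence
$$L_{n'}\le1.1L_n,\qquad\delta_{n'}\le\delta_n,\qquad q_n\le q_{n'}\le2q_n,$$
$$\tau_n-\tau_{n'}\le\frac{k\tau_n}{2n},\qquad\eta_n-\eta_{n'}\ge\frac{k\eta_n}{20n}.\tag{A.4}$$

If $\eta_n\ge1$, then $\mu(f_n)=0$. Either $f_{n'}=0$ as well, or (2) and the first inequality in (A.3) give $\mu(f_{n'})\ge0$, because then $\delta_{n'}\le\gamma_{n'}/24$.

Suppose now that $\eta_n<1$. Then $q_n>80L_n$ and $q_{n'}\le\gamma_n/(12\delta_n)$. Lemma 1 applies to the empirical edges on $H_n\subset H_{n'}$, with $L=L_{n'}$, $\delta=\delta_n$ and $\gamma=\gamma_n$.

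Empirical edges move by at most $2k/n$. By (A.2), on $H_n$ they also move by at most $\{2(kL_n)^{1/2}+k\delta_n\}/n'\le3(kL_n)^{1/2}/n$. Since $k\ge n^\lambda$,
$$\Delta\le\frac{3k}n\min\Big\{1,\Big(\frac{L_n}{n^\lambda}\Big)^{1/2}\Big\}\le\frac{3k}n\Big(\frac{2L_n}{n^\lambda+L_n}\Big)^{1/2}.$$
The definition of $\tau_n$ then gives
$$\delta_n\Delta\le3\sqrt2\,(k/n)\,L_n(\gamma_n\tau_n/24)^2 .$$

Put $\xi=kL_n\tau_n/n$. The first term in Lemma 1 is at most $\xi$. The second is at most $2\xi$ by (A.4). The third is at most $e^{-L_n}\le n^{-4}\le\xi$. On the other hand,
$$\log\frac{1-\eta_{n'}}{1-\eta_n}\ge\eta_n-\eta_{n'}\ge4\xi .$$
It follows that $(1-\eta_{n'})F'\ge(1-\eta_n)F$, which is $\pi_{n'}\le\pi_n$. ∎

### A.3 An inequality between accuracy and increases of the error

Fix a finitely supported distribution $P^\circ$, a feature value $x_0$ outside its support, and $0<\rho\le1/2$. Under $P_\theta$, a subject is drawn from $P^\circ$ with probability $1-\rho$. Otherwise it has $X=x_0$ and a label with mean $\theta$.

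In the next lemma, subjects may carry independent uniform marks. The rule may use the marks, provided that it is invariant under permutations of the marked subjects.

**LEMMA 2.** *Let $n\ge3$, let $1\le p\le n$ be an integer, and let $\varepsilon\ge(n^{-1}\log n)^{1/2}$. Put $\kappa=\min\{p,(p\log n)^{1/2}\}$ and $t_j=n+jp$ for $0\le j\le J=\lfloor n/p\rfloor$. Suppose that an order-invariant rule satisfies $E_\theta\pi_t-R^*\le\varepsilon$ for all $|\theta|\le1/2$ and $n\le t\le2n$. Then for some $|\theta|\le1/2$,*
$$\Big\{1+\sum_{j=1}^J\Pr\nolimits_\theta(\pi_{t_j}>\pi_{t_{j-1}})\Big\}\,\varepsilon^2\kappa\sqrt n\ \ge\ 10^{-7}\rho^2 .$$

*Proof.* Put $b=8\varepsilon/\rho$. The conclusion is trivial if $b>1/2$, so assume that $b\le1/2$.

Let $g_t=f_t(x_0)$. Let $u_t\ge0$ be $2(1-\rho)/\rho$ times the excess error of $f_t$ over the Bayes error under $P^\circ$. Under $P_\theta$,
$$\pi_t-R^*=(\rho/2)(u_t+|\theta|-\theta g_t).\tag{A.5}$$
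Define
$$G_t=g_t\Big(1-\frac{u_t}{2b}\Big)_+,\qquad T=\sum_{j=1}^J|G_{t_j}-G_{t_{j-1}}| .$$
These are functions of the data and do not involve $\theta$. For a given data sequence, let $S(\theta)$ count the steps $j$ at which $u-\theta g$ increases. By (A.5), $E_\theta S(\theta)$ is the sum in the lemma.

*Step 1: few increases force small variation.* We claim that for every data sequence and all $\theta',\theta''\in[-b,b]$,
$$|\theta'-\theta''|\,T\le20b\{1+S(\theta')+S(\theta'')\}.\tag{A.6}$$
Assume that $\theta'\ne\theta''$, and write the two values as $\bar\theta\pm\zeta$, where $0<\zeta\le b$. Call a step *good* if it is counted by neither $S(\theta')$ nor $S(\theta'')$. On a good step with increments $\Delta u$ and $\Delta g$, the decrease $D=\bar\theta\Delta g-\Delta u$ satisfies
$$D\ge\zeta|\Delta g|,\qquad|\Delta u|\le D+b|\Delta g| .$$

Let $V=\min(u-\bar\theta g,3b)\in[-b,3b]$. Interpolate $(u,g)$ linearly across a good step, so that $V$ is non-increasing. Where $u\ge2b$, we have $G=0$. Where $u<2b$, the quantity $V$ decreases at rate $D$, while $G$ changes at rate at most
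$$|\Delta g|+|\Delta u|/(2b)\le2D/\zeta .$$
Thus $|\Delta G|\le-2\Delta V/\zeta$ on good steps.

On each of the remaining steps, say $k$ in number, $|\Delta G|\le2$ and $\Delta V\le4b$. Summation gives
$$T\le\frac{8b(1+k)}\zeta+2k\le\frac{10b(1+k)}\zeta .$$
Since $k\le S(\theta')+S(\theta'')$, this proves (A.6).

*Step 2: accuracy and symmetry force large variation.* At $\theta=\pm b/2$, equation (A.5) gives $E_\theta(1\mp g_t+2u_t/b)\le1/2$. Since $|G_t-g_t|\le u_t/(2b)$,
$$E_{b/2}G_t-E_{-b/2}G_t\ge1\qquad(n\le t\le2n).\tag{A.7}$$

Let $\ell_i=1\{X_i=x_0\}Y_i/(1+\theta Y_i)$ be the derivative of the log-likelihood of subject $i$. It has mean zero, and $|\ell_i|\le2$. Put $B_t=\sum_{t-p<i\le t}\ell_i$. We differentiate the likelihood, as in the Cramér–Rao and Margulis–Russo formulas. We then use order invariance and the independence of $B_t$ and $G_{t-p}$:
$$\frac d{d\theta}E_\theta G_t=E_\theta\Big(G_t\sum_{i\le t}\ell_i\Big)=\frac tpE_\theta\{(G_t-G_{t-p})B_t\}.\tag{A.8}$$

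Let $\hat\theta$ be the mean label at $x_0$ among the first $2n$ subjects, or 0 if no subject has $X=x_0$. Let $\Omega=\{|\hat\theta|\le b\}$. For $|\theta|\le b/2$, Hoeffding's inequality applied to $\sum_i1\{X_i=x_0\}(\pm Y_i-b)$ gives
$$\Pr\nolimits_\theta(\Omega^c)\le2e^{-16n\varepsilon^2}\le2n^{-16}.$$
Also $|B_t|\le2p$, and Hoeffding's inequality gives $\Pr_\theta(|B_t|>8\kappa)\le2n^{-8}$. Hence (A.8) implies
$$\Big|\frac d{d\theta}E_\theta G_{t_j}\Big|\le\frac{16n\kappa}pE_\theta\big(|G_{t_j}-G_{t_{j-1}}|1_\Omega\big)+32n^{-7}.$$
Integrate over $|\theta|\le b/2$ and use (A.7). The last term contributes less than $1/2$. Summing over the $J\ge n/(2p)$ steps yields
$$\int_{-b/2}^{b/2}E_\theta(T1_\Omega)\,d\theta\ge\frac1{64\kappa}.\tag{A.9}$$

*Step 3: the data leave $\theta$ uncertain.* Draw $\Theta$ uniformly from $[-b,b]$, and then draw $2n$ subjects from $P_\Theta$. By (A.9), $E(T1_\Omega)\ge1/(128b\kappa)$. Given the data, draw $\Theta'$ and $\Theta''$ independently from the posterior.

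On $\Omega$, the log-likelihood has a stationary maximum at $\hat\theta\in[-b,b]$. Its second derivative is at least $-8n$ on $[-b,b]$. The likelihood is therefore at least $1/e$ times its maximum on a subinterval of length $1/(2\sqrt n)$, so the posterior density is at most $6\sqrt n$.

A variable with density at most $M$ has mean distance at least $1/(4M)$ from any fixed point. Thus on $\Omega$,
$$E(|\Theta'-\Theta''|\mid\text{data})\ge1/(24\sqrt n).$$
Each of $\Theta'$ and $\Theta''$ has the same joint law with the data as $\Theta$. Taking expectations in (A.6) gives
$$\frac1{3072\,b\kappa\sqrt n}\le20b\{1+2ES(\Theta)\}.$$
Substitute $b=8\varepsilon/\rho$ and note that $3072\cdot40\cdot64<10^7$. Some $\theta\in[-b,b]$ has $E_\theta S(\theta)\ge ES(\Theta)$, and the lemma follows. ∎

### A.4 Proof of Theorem 2

*Part (i).* For an order-invariant rule, the assertion about setbacks is Lemma 2 with $\rho=1/2$, $p=1$ and $P^\circ$ concentrated at $(0,-1)$.

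For an arbitrary rule, attach independent uniform marks to the subjects. At each sample size, present the subjects to the rule in the order of their marks. The resulting rule is invariant under permutations of the marked subjects.

At size $t$, the sorted sample has law $P^t$, and the position of the newest subject is uniform and independent of that sample. The expected error is thus unchanged, and the probability of an increase from $t-1$ to $t$ equals $EK_t/t$ for the original rule. Lemma 2 now proves the claim, because
$$\sum_{n<t\le2n}EK_t/t\le\max_{n<t\le2n}EK_t .$$

*Parts (ii) and (iii).* We assemble one distribution from infinitely many hard stages. This follows the approach of the individual lower bounds of Antos and Lugosi (1998) and Bousquet *et al.* (2021).

Let $P^{(0)}$ put equal mass on $(0,-1)$ and $(1,1)$. Suppose that $P^{(k-1)}$ has finite support and non-zero label means, with all negative means located to the left of all positive means. Choose $x_k$ strictly between the two groups and choose $0<\rho_k\le2^{-k-1}$. Form the family $P_\theta$ of Section A.3 from $P^\circ=P^{(k-1)}$, the point $x_k$ and the mass $\rho_k$. Every member with $\theta\ne0$ has the same structure.

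We shall choose $P^{(k)}=P_\theta$, with $\theta\ne0$, so that one of the following holds.

- $(A_k)$: $E\pi_t-R^*>kr_t$ for some $t\ge k$.
- $(B_k)$: there are $1\le t_0<\dots<t_J$ with $t_j-t_{j-1}\ge kt_{j-1}^\lambda$ and $\sum_j\Pr(\pi_{t_j}>\pi_{t_{j-1}})>k$.

Both properties are open in total variation. Indeed, a perturbation of size $\omega$ changes every error, including $R^*$, by at most $\omega$. It changes the law of $t$ subjects by at most $t\omega$. All the inequalities involved are strict.

We can therefore choose the later masses so small that the total variation limit $P$ of the $P^{(k)}$ retains the property obtained at every stage. This limit is a threshold problem with $R^*\le\sum_k\rho_k/2\le1/4$. If $(A_k)$ holds infinitely often, the limit superior in (ii) is infinite. If $(B_k)$ holds infinitely often, the rule is not $\lambda$-monotone under $P$, whatever the constant $C$. It remains to carry out one stage.

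For (ii), we may assume that $r_n\ge(n^{-1}\log n)^{1/2}$, because $\lambda<1$. For large $n$, take
$$p=\lceil k(2n)^\lambda\rceil\le n,\qquad\varepsilon=k\max_{n\le t\le2n}r_t .$$
The assumption on $r_n$ gives $\varepsilon^2\kappa\sqrt n\to0$. If the accuracy hypothesis of Lemma 2 fails, we obtain $(A_k)$. Otherwise, for sufficiently large $n$, its conclusion gives $(B_k)$. By openness, $\theta$ can be taken non-zero.

For (iii), take $\lambda=0$, $p=k$ and $t_j=k(j+1)$ for all $j\ge0$. Consistency gives $E_{1/4}g_t-E_{-1/4}g_t\ge1$ for large $t$. Identity (A.8) also holds with $g$ in place of $G$, so
$$\Big|\frac d{d\theta}E_\theta g_t\Big|\le2t\,E_\theta|g_t-g_{t-p}| .$$
Since $\sum_j1/t_j$ diverges,
$$\int_{-1/4}^{1/4}E_\theta\sum_{j\ge1}|g_{t_j}-g_{t_{j-1}}|\,d\theta=\infty.\tag{A.10}$$

There are $k+2$ feature values, so for each $\theta$ the error takes at most $2^{k+2}$ values. By (A.5), for all but finitely many $\theta$, every change of $g$ changes the error. If $S$ denotes the total number of increases along $(t_j)$, the number of changes of $g$ is then at most $2^{k+2}(1+S)$.

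By (A.10), some $\theta\ne0$ has $E_\theta S>k$. Truncating the sequence $(t_j)$ at a sufficiently large index gives $(B_k)$. ∎
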